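# Efficient Estimation of the Average Treatment Effect under Unmeasured Confounding with an Arbitrary Sieve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ai, Huang and Zhang (2018) constructed a sieve estimator of the average treatment effect identified by a binary instrument. They showed it to be efficient when $K$ basis functions approximate the unknown functions uniformly at the rate $K^{-\alpha}$. Their conditions force $\alpha>5/2$ and limit the growth of the basis. Cross-fitting lowers the requirement to $\alpha>1/2$, and higher-order methods reach $1/4$ for doubly robust functionals and regular bases. This paper finds the exact requirement when the sieve and the covariate distribution are arbitrary and the first stage is bounded away from zero. If the approximation error is measured in $L^p$, $2\le p\le\infty$, then uniformly efficient estimation is possible for every sieve if and only if $\alpha>\max\{1/4,1/p\}$. We also obtain the exact condition when the unknown functions have different exponents, and the minimax rate for a least favourable sieve up to a logarithmic factor. A single estimator attains these bounds without knowledge of $p$ or the exponents, and it comes with a consistent variance estimator.

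## 1 Introduction

When all confounders are observed, sieve methods estimate the average treatment effect (ATE) efficiently (Hirano, Imbens and Ridder, 2003). When some are not, an instrument generally identifies only a local effect (Imbens and Angrist, 1994). Wang and Tchetgen Tchetgen (2018) found no-interaction conditions under which the ATE equals the mean of the conditional Wald ratio. They derived its efficient influence function and gave estimators based on parametric working models.

Ai, Huang and Zhang (2018, Theorem 3.7; hereafter AHZ) replaced the working models by a general basis $u_K$. They assume uniform approximation at the rate $K^{-\alpha}$, together with $\sqrt NK^{-\alpha}\to0$ and $\zeta(K)^4K^3/N\to0$. Here $\zeta(K)=\sup_x\|u_K(x)\|$ for the orthonormalized basis. Since $\zeta(K)^2\ge K$, these conditions require $\alpha>5/2$.

Later work needs less. The cross-fitting method of Chernozhukov et al. (2018) applies to this model; see, for example, Chen, Zhang and Cui (2025). The regression rate $N^{-\alpha/(2\alpha+1)}$ is available for general bases (Yang, Kuchibhotla and Tchetgen Tchetgen, 2023), so cross-fitting gives efficiency for $\alpha>1/2$. For doubly robust functionals, higher-order influence functions reach $\alpha>1/4$ when $\zeta(K)^2=O(K)$ (Robins et al., 2008; Liu et al., 2017). This is optimal in Hölder classes (Robins et al., 2009). Newey and Robins (2018) and McClean et al. (2024) obtain related results with splines and local smoothers. Zhang, Liu and Zhang (2026) extend higher-order estimation to implicitly defined parameters under unconfoundedness. Chernozhukov and Shi (2026) treat nonlinear functionals of regressions, under leverage conditions and with remainders involving higher norms of a pilot's error.

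To our knowledge, it has not been known whether the approximation rate of a sieve alone permits efficiency below $\alpha=1/2$. The Wald ratio adds a difficulty, because it is nonlinear in the first stage. We show that $\alpha>1/4$ suffices for every sieve and every covariate distribution, with no condition on $\zeta(K)$ or the Gram matrix. Approximation in $L^4$ is enough. For $2\le p<4$ the threshold rises to $1/p$. Both thresholds are exact, and we give their analogues for unequal exponents.

The construction uses two known ideas. One is the leverage-reducing reweighting of Cohen et al. (2015). The other is to multiply estimates from separate subsamples, so that noise does not turn into bias (Newey and Robins, 2018; Koltchinskii and Li, 2023). We combine them in a recursion that passes high-leverage observations to successively smaller sieves. The bias is then governed by products of approximation errors on sets of geometrically decreasing size.

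Section 2 sets up the model. Section 3 gives the estimator and the main theorem, Section 4 the variance estimator, and Section 5 the lower bounds. Section 6 concludes. The proofs are in the Appendix.

## 2 Basic Framework

We observe $N\ge2$ independent copies of $(X,Z,D,Y)$. The instrument $Z$ and the treatment $D$ are binary, $Y=Y(D)$ is real, and $X$ takes values in any measurable space. Let $U$ be the unmeasured confounder. For $z\in\{0,1\}$ and $W\in\{D,Y\}$, write
$$\pi_z(X)=f_{Z|X}(z|X),\qquad p_z^W(X)=\mathbb E[W|Z=z,X],\qquad \delta^W=p_1^W-p_0^W,$$
and put $w_z=1/\pi_z$, $\omega=1/\delta^D$ and $\delta=\omega\delta^Y$.

Wang and Tchetgen Tchetgen (2018) assume the exclusion restriction, relevance, $Z\perp U|X$ and $(Y(0),Y(1))\perp(D,Z)|(X,U)$. They also assume that one of the following does not depend on $U$:

1. $\mathbb E[D|Z=1,X,U]-\mathbb E[D|Z=0,X,U]$;
2. $\mathbb E[Y(1)-Y(0)|X,U]$.

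They prove that the ATE is then $\tau=\mathbb E[\delta(X)]$, which we take as the target. Define
$$H(W;w,\mu)=\sum_{z=0}^1(2z-1)\{\mu_z+1(Z=z)w_z(W-\mu_z)\}.$$
Because $p_1^Y-\delta p_1^D=p_0^Y-\delta p_0^D$, their efficient influence function can be written as $\varphi_{eff}=\phi-\tau$, where
$$\phi=\delta+\omega\{H(Y;w,p^Y)-\delta H(D;w,p^D)\}.$$
The efficiency bound is $V_{eff}=\mathbb E[\varphi_{eff}^2]$.

A *sieve* is any sequence of measurable maps $u_K$ from the covariate space to $\mathbb R^K$, $K\ge1$. Let $\mathcal V_K$ be the span of the components of $u_K$. These spaces need not be nested. Set
$$d_{K,p}(f)=\inf_{g\in\mathcal V_K}\|f-g\|_{L^p(P_X)}.$$

## 3 Point Estimation

Let $\eta\in(0,1/4]$ be a known lower bound on $\pi_0$, $\pi_1$ and $|\delta^D|$. Put
$$M=\lceil\eta^{-1}\log N\rceil,\qquad \lambda=M^{-4}.$$
To *split* a set of indices into parts means to assign its members to the parts independently and uniformly, independently of the data. The *share* of a part is the probability that a given index of the full sample ends up in it. Functions of $X$ are identified with their vectors of sample values, and products of vectors are coordinatewise.

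### 3.1 Estimation of $f_{Z|X}(Z|X)^{-1}$

Fix $K$ and a set $R\subset\{1,\dots,N\}$ determined by the covariates. Write $u_i=u_K(X_i)$ and $G_B=\sum_{k\in B\cap R}\kappa_ku_ku_k^\top$. Choose the weights $\kappa\in[0,1]^R$ to solve the convex program
$$\text{maximize }\sum_{i\in R}\kappa_i\quad\text{subject to}\quad\kappa_iu_iu_i^\top\preceq\lambda G_R\ \text{ for all }i\in R.\tag{3.1}$$
The constraint caps every weighted leverage at $\lambda$. Let $R'=\{i\in R:\kappa_i=1\}$. Lemma A.2 shows that $|R\setminus R'|\le K/\lambda$.

Let $B$ be a part of share $q$, or the intersection of such a part with $\{k:Z_k=z\}$. If $G_B\succeq(\eta q/2)G_R$, define the weighted least squares fit
$$(S_B^Ry)_i=u_i^\top G_B^+\sum_{k\in B\cap R}\kappa_ku_ky_k,\qquad i\in R',$$
where $+$ denotes the Moore–Penrose inverse. Otherwise set $S_B^R=0$.

The reciprocal of a noisy fit has a bias of the order of its variance. To avoid this bias we use a geometric series in independent fits. Let $[t]_a^b$ denote $t$ clipped to $[a,b]$. For $x\in\mathbb R^M$ with mean $\bar x$, define
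$$\operatorname{Inv}(x)=[2\bar x/\eta]_{-1}^{1}\cdot\frac1M\sum_{m=1}^M\sum_{k=0}^M\prod_{l=1}^k\Big(1-\big[|x_{m+l}|\big]_{\eta/2}^{3/2}\Big),$$
with indices taken modulo $M$. Note that $|\operatorname{Inv}|\le2/\eta$.

To estimate $w_z$ on $R'$ from a group of observations, split the group into $B_1,\dots,B_M$ and set
$$\hat\pi_1^l=S_{B_l}^RZ,\qquad\hat\pi_0^l=1-\hat\pi_1^l,\qquad\hat w_z=\operatorname{Inv}(\hat\pi_z^1,\dots,\hat\pi_z^M).\tag{3.2}$$
The regressions are estimated from a group $B$ by
$$\hat p_z^Y=S^R_{B\cap\{Z=z\}}Y,\qquad\hat p_z^D=\big[S^R_{B\cap\{Z=z\}}D\big]_{-1}^{2}.\tag{3.3}$$

### 3.2 Estimation of $\delta^D(X)^{-1}$ and $\tau$

Solve (3.1) again with $R'$ in place of $R$, and let $R''=(R')'$. To estimate $\omega$ on $R''$ from a group, split the group into $M$ parts and each of these into three. Within the $l$th triple, compute $\hat w$ from the first part and $\hat p^D$ from the second. With $B$ the third part, set
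$$\hat\delta^{D,l}=S_B^{R'}H(D;\hat w,\hat p^D),\qquad\hat\omega=\operatorname{Inv}(\hat\delta^{D,1},\dots,\hat\delta^{D,M}).\tag{3.4}$$

Now split the full sample into two halves. To score the members of $R''$ in one half, split the other half into five groups. From these groups compute, respectively:

1. $\hat w$, by (3.2);
2. $\hat p^D$ and $\hat p^Y$, by (3.3);
3. $\hat\omega$, by (3.4);
4. a second copy $\hat\omega^*$, by (3.4);
5. $\hat\delta^Y$, the difference of the two outcome fits in (3.3).

With $\hat\delta=\hat\omega^*\hat\delta^Y$, the score is
$$\hat\phi=\hat\delta+\hat\omega\{H(Y;\hat w,\hat p^Y)-\hat\delta H(D;\hat w,\hat p^D)\}.$$
Exchanging the halves gives $\hat\phi_i$ for all $i\in R''$.

At most $2K/\lambda$ members of $R$ remain without a score, and we pass them to a smaller sieve. Let $R_0=\{1,\dots,N\}$ and
$$n_j=2^{-j}N,\qquad K_j=\lfloor\lambda n_j/4\rfloor.$$
At level $j$, apply the procedure with $(R,K)=(R_j,K_j)$ and put $R_{j+1}=R_j\setminus R_j''$. By induction, $|R_j|\le n_j$. Stop at the first $J$ with $K_J=0$, and set $\hat\phi_i=0$ on $R_J$. The estimator is
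$$\hat\tau=\frac1N\sum_{i=1}^N\hat\phi_i.$$

### 3.3 Large Sample Properties

Fix $L\ge1$, $p\in[2,\infty]$, exponents $\alpha_Z,\alpha_D,\alpha_Y>0$, and $\alpha_0\ge0$. The estimator uses none of these.

**Assumption 3.1.** Almost surely, $\eta\le\pi_1(X)\le1-\eta$, $|\delta^D(X)|\ge\eta$ and $\mathbb E[Y^2|Z,X]\le L^2$.

**Assumption 3.2.** For all $K\ge1$ and $z\in\{0,1\}$,
$$d_{K,p}(\pi_1)\le LK^{-\alpha_Z},\quad d_{K,p}(\delta^D)\le LK^{-\alpha_D},\quad d_{K,p}(p_z^Y)\le LK^{-\alpha_Y},\quad d_{K,p}(p_0^D)\le LK^{-\alpha_0}.$$

Assumption 3.1 combines the positivity condition of Wang and Tchetgen Tchetgen (2018) with a conditional moment bound. It allows $\delta^D$ to change sign. It is stronger than the corresponding condition in AHZ, who ask only that $1/(\delta^D)^2$ and $Y^2/(\delta^D)^4$ be integrable. Assumption 3.2 is the only condition on the sieve. Its last inequality holds automatically when $\alpha_0=0$.

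Let $\mathcal P$ be the set of laws satisfying both assumptions. For $0\le a\le b$ and $p<\infty$, define
$$r_p(a,b)=r_p(b,a)=\min\Big\{a+b,\ \frac{pb}{1+pb},\ \frac{(p-1)a+b}{1+pa}\Big\},$$
and let $r_\infty(a,b)=\min\{a+b,1\}$. Comparing each term with $1/2$ shows that
$$r_p(a,b)>1/2\iff(p\wedge4-2)(a\wedge b)+2(a\vee b)>1,\tag{3.5}$$
where $p\wedge 4-2$ means $\min\{p,4\}-2$. The exponent of the problem is
$$r=\min\{r_p(\alpha_Z,\ \alpha_0\wedge\alpha_D\wedge\alpha_Y),\ \ r_p(\alpha_D,\ \alpha_D\wedge\alpha_Y)\}.$$

**Theorem 3.3.** *For every sieve, the following hold.*

1. *There are constants $C,c$, depending only on $\eta$, $L$, $p$ and the exponents, such that*
$$\sup_{P\in\mathcal P}\mathbb E|\hat\tau-\tau|\le C\{N^{-1/2}+(\log N)^cN^{-r}\}.$$
2. *Suppose $r>1/2$. Let $\mathcal Q\subset\mathcal P$ be any set on which $d_{K,2}(p_0^D)\to0$ uniformly; if $\alpha_0>0$, one may take $\mathcal Q=\mathcal P$. Then*
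$$\sup_{P\in\mathcal Q}\sqrt N\,\mathbb E\Big|\hat\tau-\tau-\frac1N\sum_{i=1}^N\varphi_{eff,i}\Big|\to0.$$
*In particular, $\sqrt N(\hat\tau-\tau)\xrightarrow{d}N(0,V_{eff})$ for each $P\in\mathcal Q$.*

If all four exponents equal $\alpha$, then
$$r=\min\Big\{2\alpha,\frac{p\alpha}{1+p\alpha}\Big\},\qquad r>\frac12\iff\alpha>\max\Big\{\frac14,\frac1p\Big\},$$
where the ratio is read as $1$ for $p=\infty$. At $p=2$, condition (3.5) becomes $a\vee b>1/2$. A condition of this form arises under approximate sparsity in Bradic et al. (2019).

AHZ impose their approximation rate on transformed functions. These include $(\rho')^{-1}(1/\pi_1)$, $\operatorname{artanh}\delta^D$ and $p_z^Y/\delta^D$, where $\rho$ is their calibration function. They impose no rate on $p_0^D$. The theorem covers this formulation too.

**Corollary 3.4.** *Suppose that Assumption 3.1 holds. Suppose also that Assumptions 3.3, 3.4 and 3.6 of AHZ (range bounds, uniform approximation with exponent $\alpha$, and concavity) hold with a real-analytic $\rho$. Compute $\hat\tau$ with the enlarged sieve of Lemma A.1. Then $\sqrt N(\hat\tau-\tau)\xrightarrow{d}N(0,V_{eff})$ in each of the following cases:*

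1. *$\alpha>1/2$ and $d_{K,2}(p_0^D)\to0$;*
2. *$\alpha>1/4$ and $d_{K,\infty}(p_0^D)=O(K^{-\alpha})$.*

All four choices of $\rho$ listed by AHZ are analytic. Their conditions on the support of $X$ and on $\zeta(K)$ are not needed.

## 4 Variance Estimation

The scores already computed give the estimator
$$\hat V=\frac1N\sum_{i=1}^N(\hat\phi_i-\hat\tau)^2.$$

**Theorem 4.1.** *If $P\in\mathcal P$ and $d_{K,2}(p_0^D)\to0$, then $\hat V\xrightarrow{p}V_{eff}$.*

If in addition $r>1/2$ and $V_{eff}>0$, the Wald interval based on $\hat\tau$ and $\hat V$ has asymptotically correct coverage.

## 5 Lower Bounds

Call an estimator $\tilde\tau$ *uniformly efficient* on a set of laws if $\sqrt N(\tilde\tau-\tau-N^{-1}\sum_i\varphi_{eff,i})\to0$ in probability, uniformly on that set.

**Theorem 5.1.**

1. *Let $u_K$ consist of the first $K$ of the monomials $1,x_3,x_2,x_1,x_1^2,x_1^3,\dots$ on $[-1,1]^3$. For some $c>0$ and all large $N$,*
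$$\inf_{\tilde\tau}\sup_{P\in\mathcal P}\mathbb E|\tilde\tau-\tau|\ge c(N^{-1/2}+N^{-r}).$$
*If $r\le1/2$, no estimator is uniformly efficient on $\mathcal P$.*
2. *Let $u_K$ be the Haar basis on $[0,1]$, and suppose $p\ge4$, $\alpha_0>0$ and $r\le1/2$. Then no estimator is uniformly efficient even on the laws in $\mathcal P$ with $X$ uniform.*

For positive exponents, therefore, uniformly efficient estimation is possible for every sieve exactly when $r>1/2$. For $p\ge4$, knowing the covariate distribution and using the Haar basis does not relax this condition.

The proof of part 2 adapts the mixture argument of Robins et al. (2009). The proof of part 1 hides a confounder in a very small displacement of the covariates, on a set of small probability. It resembles the hidden-direction constructions of Diakonikolas, Kane and Stewart (2017). Related costs of unknown designs and rare covariate values appear in Verzelen and Gassiat (2018) and Zeng et al. (2024).

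## 6 Concluding Remarks

Under Assumption 3.1, approximation rates alone guarantee efficient estimation of the ATE, and we have determined the weakest polynomial rates that do so. Three limitations remain. We do not treat a first stage that approaches zero. When $r\le1/2$, the bounds differ by a logarithmic factor, and particular sieves may allow faster rates than the least favourable one. Finally, $M$ and $\lambda$ were chosen to simplify the proofs and are too conservative for moderate samples, so we make no claim about finite sample performance.

## A Appendix

The letters $C$ and $c$ denote positive constants whose values may change. In A.2–A.4 they depend only on $\eta$, $L$, $p$ and the exponents.

### A.1 Discussion on $u_K$ and Proof of Corollary 3.4

Li and Zhang (2026), improving on Cohen and DeVore (2016), showed that holomorphic maps preserve the polynomial exponent of Kolmogorov widths up to an arbitrarily small loss. We need an explicit pointwise version in which the new sieve does not depend on $\alpha$.

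**Lemma A.1.** *Every sieve has an enlargement $\mathcal V_K^*\supset\mathcal V_{\lfloor K/2\rfloor}$, of dimension at most $K$, with the following property. Let $f$ and $g$ be bounded functions with $d_{K,\infty}=O(K^{-\alpha})$; the choice $g=1$ is also allowed. Let $F$ be real-analytic near a compact interval containing the range of $f$. Then $\mathcal V_K^*$ approximates $gF(f)$ in $L^\infty$ at the rate $O(K^{-\beta})$ for every $\beta<\alpha$.*

*Proof.* For $m\ge4$, put $j_0=\lfloor\frac12\log_2m\rfloor$ and $\mathcal W_j=\mathcal V_{2^j}+\mathcal V_{2^{j-1}}$. Let $\mathcal U_m$ be spanned by the products $Qh_1\cdots h_k$, $k\ge0$. Here $Q$ is a polynomial of degree at most $m^2+1$ in the components of $u_{2^{j_0}}$, and $h_i\in\mathcal W_{j_i}$ with $j_i>j_0$ and $\sum j_i\le m$. The integers up to $m$ have at most $e^{C\sqrt m}$ partitions in total, so
$$\dim\mathcal U_m\le(m^2+2)^{\sqrt m}e^{C\sqrt m}2^{m+m/j_0}=2^{m+o(m)}.$$
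For large $K$, choose $m\sim\log_2K$ with $\dim\mathcal U_m\le K/2$, and set $\mathcal V_K^*=\mathcal U_m+\mathcal V_{\lfloor K/2\rfloor}$. For the remaining $K$, omit $\mathcal U_m$, with $\mathcal V_0=\{0\}$.

Write $f=f_0+\sum_{j>j_0}f_j$, where $f_0\in\mathcal V_{2^{j_0}}$, $f_j\in\mathcal W_j$ and $\|f_j\|_\infty\le C2^{-j\alpha}$. For complex $s$, let $f^{(s)}=f_0+\sum_{j>j_0}s^jf_j$. Define $g^{(s)}$ in the same way, with $g^{(s)}=1$ if $g=1$. Fix a positive $\beta'\in(\beta,\alpha)$. On the disc $|s|\le2^{\beta'}$, these functions converge uniformly to $f$ and $g$ as $m\to\infty$.

The Chebyshev expansion of $F$ gives a polynomial $F_m$ of degree at most $m^2$ that is within $Ce^{-cm^2}$ of $F$ on a fixed complex neighbourhood of the interval. Hence $s\mapsto g^{(s)}F_m(f^{(s)})$ is uniformly bounded on the disc. By Cauchy's estimate, the sum of its Taylor coefficients of order at most $m$ is within $C2^{-m\beta'}$ of its value $gF_m(f)$ at $s=1$. This sum belongs to $\mathcal U_m$. ∎

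*Proof of Corollary 3.4.* The functions $f_1=(\rho')^{-1}(1/\pi_1)$, $f_2=\operatorname{artanh}\delta^D$ and $g_z=p_z^Y/\delta^D$ are bounded, and
$$\pi_1=1/\rho'(f_1),\qquad\delta^D=\tanh f_2,\qquad p_z^Y=g_z\tanh f_2.$$
For any $\beta<\alpha$ and a large enough $L$, the enlarged sieve therefore satisfies Assumption 3.2 with $p=\infty$ and $\alpha_Z=\alpha_D=\alpha_Y=\beta$. Take $\alpha_0=0$ in case 1 and $\alpha_0=\beta$ in case 2. Then $r>1/2$ for $\beta$ near $\alpha$, and Theorem 3.3 applies. ∎

### A.2 The Constrained Optimization

Weights with the bound below exist by Lemma 1 of Cohen et al. (2015). We include a proof for the program (3.1).

**Lemma A.2.** *The program (3.1) has a unique solution. It is measurable and satisfies $|R\setminus R'|\le K/\lambda$.*

*Proof.* The feasible set is compact, contains $0$, and is closed under coordinatewise maxima. The maximizer is therefore unique and dominates every feasible vector. It is a semialgebraic function of the $u_i$, hence measurable.

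Replace $G_R$ in the constraints by $G_R+\epsilon I$. They then read $\ell_i:=\kappa_iu_i^\top(G_R+\epsilon I)^{-1}u_i\le\lambda$. At a maximizer, $\kappa_i<1$ implies $\ell_i=\lambda$, because raising $\kappa_i$ only relaxes the other constraints. Since $\sum_i\ell_i\le K$, at most $K/\lambda$ weights are below one. A subsequential limit as $\epsilon\downarrow0$ has the same property and is feasible for (3.1). The solution dominates this limit. ∎

In the rest of A.2, in A.3 and in Proposition A.7 we fix a level $(R,K)$, with $|R|\le n$ for a nonrandom $n$. Define the seminorm $e$ by
$$e(f)^2=\mathbb E\min_{g\in\mathcal V_K}\sum_{i\in R}\{f(X_i)-g(X_i)\}^2.$$

**Lemma A.3.** *Let $S$ be $S_B^R$ or $S_B^{R'}$, with share $q\ge1/(30M^2)$. Then $\|S\|_{op}^2\le C/q$, and each row of $S$ has squared norm at most $C\lambda/q$. If $|f|\le L$, then $\mathbb E\|Sf-f\|^2\le C\{1+e(f)^2\}$.*

*Proof.* We treat $S_B^R$; the other case is the same because $R'\subset R$. Put $\theta=\eta q/2$ and suppose $G_B\succeq\theta G_R$. If $\hat\beta$ is the fitted coefficient vector, then
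$$\|Sy\|^2\le\hat\beta^\top G_R\hat\beta\le\theta^{-1}\hat\beta^\top G_B\hat\beta\le\theta^{-1}\sum_{k\in B\cap R}y_k^2.\tag{A.1}$$
For $i\in R'$ we have $u_iu_i^\top\preceq(\lambda/\theta)G_B$. Thus $u_i$ lies in the range of $G_B$, so $S$ reproduces $\mathcal V_K$. Also, row $i$ has squared norm at most $u_i^\top G_B^+u_i\le\lambda/\theta$.

Let $y=f-g$, where $g$ attains the minimum in $e(f)$. Then $Sf-f=Sy-y$. The vector $y$ depends only on the covariates, and given these, $k\in B$ has probability at most $q$. By (A.1), the event $G_B\succeq\theta G_R$ contributes at most $Ce(f)^2$ to $\mathbb E\|Sf-f\|^2$.

On the complementary event, $S=0$ and $\|Sf-f\|^2\le L^2N$. To bound its probability we use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). For independent positive semidefinite $m\times m$ matrices of norm at most $\lambda$ whose expected sum is at least $\mu I$, the sum fails to be at least $(\mu/2)I$ with probability at most $me^{-\mu/(8\lambda)}$. Apply this, given the covariates and on the range of $G_R$, to
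$$1(k\in B)\,\kappa_kG_R^{-1/2}u_ku_k^\top G_R^{-1/2},$$
with $\mu=\eta q$. The probability is at most $Ne^{-cM^2}$, so this event contributes $O(1)$. ∎

### A.3 Accuracy of the Estimated Weights

Let $\mathcal G$ be generated by the covariates and the splits. Given $\mathcal G$, quantities computed from disjoint parts are independent. Call a random vector $\xi$ a *noise of size $v$* if, for every vector $a$, real $s$ and index $i$,
$$\mathbb E[e^{a^\top\xi}|\mathcal G]\le e^{Cv\|a\|^2},\qquad\mathbb E[e^{s\xi_i}|\mathcal G]\le e^{Cv\lambda s^2}.$$
These bounds imply
$$\mathbb E[\xi|\mathcal G]=0,\qquad\mathbb E[(a^\top\xi)^2|\mathcal G]\le Cv\|a\|^2,\qquad\mathbb E[\xi_i^2|\mathcal G]\le Cv\lambda.\tag{A.2}$$
By Cauchy–Schwarz, a sum of two noises of size $v$ is a noise of size $v$.

Write $x\sim(v,t)$ if $x=\xi+b$, where $\xi$ is a noise of size $v$ and $\mathbb E\|b\|^2\le C(1+t^2)$. We require $\xi$ and $b$ to depend only on $\mathcal G$ and the observations used to compute $x$. Write $x\sim_2(v,t)$ if $\xi$ is only required to satisfy (A.2). In either case,
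$$\mathbb E\|x\|^2\le C(v\lambda n+1+t^2).\tag{A.3}$$

For any $M$ noises of size at most $M^2$, the event that some coordinate exceeds $\eta/2$ in absolute value has conditional probability at most $2NMe^{-cM^2}=O(N^{-4})$. We call this event *exceptional*. A vector whose coordinates have bounded conditional fourth moments contributes $O(1)$ to its expected squared norm on this event. This covers bounded vectors and noises of size at most $M^2$.

**Lemma A.4.** *Suppose $\eta\le|f|\le1$. Let $\hat f^1,\dots,\hat f^M$ be computed from disjoint parts, with $\hat f^l-f\sim(v,t)$ and $v\le M^2$. Then*
$$\operatorname{Inv}(\hat f^1,\dots,\hat f^M)-1/f\sim(v/M,t).$$

*Proof.* Each factor in the products defining $\operatorname{Inv}$ has absolute value at most $1-\eta/2$. A given coordinate appears in $k$ of the $M$ products of length $k$. Since $\sum_kk(1-\eta/2)^{k-1}<\infty$, the map $\operatorname{Inv}$ is $C/M$-Lipschitz in each coordinate. On the box $\max_l|x_l-f_i|\le\eta/2$, its first factor equals the sign of $f_i$, and the map is affine in each coordinate. Moreover,
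$$|\operatorname{Inv}(f_i,\dots,f_i)-1/f_i|=(1-|f_i|)^{M+1}/|f_i|\le1/(\eta N).$$

Write $\hat f^l=f+\xi^l+b^l$, and define
$$I_l(s)=\operatorname{Inv}(f+\xi^1,\dots,f+\xi^{l-1},f+s,f,\dots,f),\qquad\gamma^l=\frac{I_l(\eta/2)-I_l(0)}{\eta/2}.$$
Then $|\gamma^l|\le C/M$, and $\gamma^l$ depends only on $\mathcal G$ and the earlier parts. Successive conditioning shows that $\xi=\sum_l\gamma^l\xi^l$ is a noise of size $v/M$. Outside the exceptional event, telescoping gives
$$\operatorname{Inv}(f+\xi^1,\dots,f+\xi^M)=\operatorname{Inv}(f,\dots,f)+\xi.$$
There the remainder $b=\operatorname{Inv}(\hat f^1,\dots,\hat f^M)-1/f-\xi$ satisfies $|b|\le CM^{-1}\sum_l|b^l|+1/(\eta N)$. On the exceptional event, $|b|\le C+|\xi|$. Hence $\mathbb E\|b\|^2\le C(1+t^2)$. ∎

**Lemma A.5.** *Let $x$, $y$ and $\gamma$ be computed from $\mathcal G$ and three disjoint sets of parts.*

1. *If $x\sim(M,t)$, $y\sim(M,t')$ and $|x|,|y|\le C_0$, then $xy\sim(M,t\wedge t')$.*
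2. *If $x\sim_2(v,t)$, $y\sim_2(v',t')$ and $|\gamma|\le C$, then*
$$\mathbb E\Big|\sum_i\gamma_ix_iy_i\Big|\le C\big\{\sqrt{vv'\lambda n}+\sqrt v(1+t')+\sqrt{v'}(1+t)+(1+t)(1+t')\big\}.$$

*Proof.* Write $x=\xi+b$ and $y=\xi'+b'$.

For part 1, let $\bar b'$ be $b'$ clipped at $\pm(C_0+1)$. Conditioning on $x$ and on $b'$, respectively, shows that $x\xi'$ and $\bar b'\xi$ are noises of size $M$. Outside the exceptional event, $|b|,|b'|\le C_0+1$ and $xy-x\xi'-\bar b'\xi=bb'$. There $|bb'|\le C\min\{|b|,|b'|\}$, which proves the claim.

For part 2, use $xy=\xi y+b\xi'+bb'$. By conditional independence and (A.2), the first two sums have expected absolute values at most $C(v\mathbb E\|y\|^2)^{1/2}$ and $C(v'\mathbb E\|b\|^2)^{1/2}$. The third has expected absolute value at most $C(\mathbb E\|b\|^2\,\mathbb E\|b'\|^2)^{1/2}$. Now apply (A.3). ∎

Put
$$e_Z=e(\pi_1),\quad e_D=e(\delta^D),\quad e_0=e(p_0^D)+e_D,\quad e_Y=e(p_0^Y)+e(p_1^Y),$$
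and let $t_\omega=e_D+\sqrt M\{1+(e_Z\wedge e_0)\}$.

**Proposition A.6.** *The estimates from the five groups satisfy*
$$\hat w_z-w_z\sim(1,e_Z),\qquad\hat p_z^D-p_z^D\sim(1,e_0),$$
$$\hat p_z^Y-p_z^Y\sim_2(1,e_Y),\qquad\hat\delta^Y-\delta^Y\sim_2(1,e_Y),$$
$$\hat\omega-\omega\sim(M,t_\omega),\qquad\hat\omega^*-\omega\sim(M,t_\omega).$$

*Proof.* Before clipping, each fit in (3.2) and (3.3) has error $S\varepsilon+(Sf-f)$, where $f$ is the regression function and $\varepsilon$ the vector of regression errors. By Lemma A.3 and Hoeffding's lemma, $S\varepsilon$ is a noise of size $1/q$ for the responses $Z$ and $D$. For $Y$, it satisfies (A.2) with $v=1/q$. In (3.3) these bounds are obtained by conditioning also on the instruments in the group.

Clipping $\hat p_z^D$ preserves the decomposition, because $p_z^D+S\varepsilon\in[-1,2]$ outside the exceptional event. Each group has share $1/10$, so the first four claims follow, with Lemma A.4 used for $\hat w_z$.

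For an observation not used to compute $\hat w$ and $\hat p^W$, the conditional mean of $H(W;\hat w,\hat p^W)$ is $\delta^W+\Delta^W$, where
$$\Delta^W=\sum_z(2z-1)\pi_z(\hat w_z-w_z)(p_z^W-\hat p_z^W).\tag{A.4}$$
Within a triple in (3.4), each part has share $1/(30M)$. The argument above gives $\hat w_z-w_z\sim(M,e_Z)$ and $\hat p_z^D-p_z^D\sim(M,e_0)$ for the estimates in that triple. Both errors are bounded, so Lemma A.5(1) gives $\Delta^D=\xi+b\sim(M,e_Z\wedge e_0)$.

On the third part, write $H(D;\hat w,\hat p^D)=\delta^D+\Delta^D+\varepsilon$. Given $\mathcal G$ and the first two parts, the $\varepsilon_k$ are independent, centred and bounded. With $S=S_B^{R'}$, which is $\mathcal G$-measurable,
$$\hat\delta^{D,l}-\delta^D=(S\varepsilon+S\xi)+(S\delta^D-\delta^D+Sb).$$
By Lemma A.3, $\|S\|_{op}^2\le CM$ and the rows have squared norm at most $CM\lambda$. The first bracket is thus a noise of size $M^2$, and the second has expected squared norm at most $Ct_\omega^2$. Lemma A.4 completes the proof. ∎

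### A.4 Proof of Theorems 3.3 and 4.1

**Proposition A.7.** *Let*
$$T_1=\sqrt n/M+e_0+M(1+e_Z+e_D+e_Y),\qquad T_2=M\{e_Z(e_0+e_Y)+e_D(e_D+e_Y)\}.$$
*Then*
$$\mathbb E\sum_{i\in R''}(\hat\phi_i-\phi_i)^2\le CT_1^2,\qquad\mathbb E\Big|\sum_{i\in R''}(\hat\phi_i-\phi_i)\Big|\le C(T_1+T_2).$$

*Proof.* It suffices to consider one half of the sample. The score is affine in $(\hat\delta^Y,\hat p_0^Y,\hat p_1^Y)$ with bounded coefficients. Once these are replaced by their true values, it is $C(1+|Y_i|)$-Lipschitz in the other estimates, all of which are bounded. The first inequality now follows from Assumption 3.1, (A.3) and Proposition A.6.

Condition on $\mathcal G$ and the training half. The differences $\hat\phi_i-\phi_i$ are then independent, so their centred sum has expected absolute value at most $CT_1$. By (A.4), their conditional means form the vector
$$(\hat\delta-\delta)(1-\hat\omega\delta^D)+\hat\omega\Delta^Y-\hat\omega\hat\delta\Delta^D.$$
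Up to signs and sums over $z$, this is the sum of the following five products $\gamma xy$.

| $\gamma$ | $x$ | $y$ |
|---|---|---|
| $\delta^D\hat\omega^*$ | $\hat\omega-\omega$ | $\hat\delta^Y-\delta^Y$ |
| $\delta^D\delta^Y$ | $\hat\omega-\omega$ | $\hat\omega^*-\omega$ |
| $\pi_z\hat\omega$ | $\hat w_z-w_z$ | $\hat p_z^Y-p_z^Y$ |
| $\pi_z\hat\omega\hat\omega^*\delta^Y$ | $\hat w_z-w_z$ | $\hat p_z^D-p_z^D$ |
| $\pi_z\hat\omega\hat\omega^*(\hat p_z^D-p_z^D)$ | $\hat w_z-w_z$ | $\hat\delta^Y-\delta^Y$ |

In each row, $\gamma$ is bounded and the three entries use disjoint groups. By Lemma A.5(2), the first two rows contribute at most
$$C\{M\sqrt{\lambda n}+\sqrt M(t_\omega+e_Y)+t_\omega(t_\omega+e_Y)\},$$
and the last three contribute at most
$$C\{\sqrt{\lambda n}+(1+e_Z)(1+e_0+e_Y)\}.$$
Both are at most $C(T_1+T_2)$, since $\lambda=M^{-4}$ and $(e_Z\wedge e_0)^2\le e_Ze_0$. ∎

We now sum over the levels, adding a subscript $j$. Define
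$$A_\alpha(n)=\min\{1,(N/n)^{1/p}n^{-\alpha}\}.$$
For fixed $g\in\mathcal V_{K_j}$, the inequalities of Hölder and Jensen give
$$\mathbb E\sum_{i\in R_j}(f-g)^2(X_i)\le n_j^{1-2/p}N^{2/p}\|f-g\|_{L^p(P_X)}^2.$$
This holds however $R_j$ depends on the covariates, because $|R_j|\le n_j$. If $|f|\le L$, the choice $g=0$ also gives $e_j(f)\le L\sqrt{n_j}$. Since $K_j\ge\lambda n_j/8$ for $j<J$, a function with exponent $\alpha$ in Assumption 3.2 satisfies
$$e_j(f)\le CM^{4\alpha}\sqrt{n_j}\,A_\alpha(n_j).\tag{A.5}$$

Next,
$$\max_{1\le n\le N}\frac nNA_a(n)A_b(n)=N^{-r_p(a,b)}.\tag{A.6}$$
To see this, put $n=N^x$. The negative of the exponent on the left is
$$1-x+\{ax-(1-x)/p\}_++\{bx-(1-x)/p\}_+,$$
which is piecewise linear in $x\in[0,1]$. For finite $p$, its minimum occurs at $1$, $1/(1+pb)$ or $1/(1+pa)$, and these points give the three terms defining $r_p$. For $p=\infty$, the minimum occurs at $0$ or $1$.

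There are $O(\log N)$ levels, so (A.5) and (A.6) yield
$$\sum_jT_{2j}\le C(\log N)^cN^{1-r}.$$
They also give $e_j(f)^2\le CM^{8\alpha}N^{1-r_p(\alpha,\alpha)}$, and $r_p(\alpha,\alpha)>0$ when $\alpha>0$. As $\sum_j\sqrt{n_j}/M\le C\sqrt N/M$, we obtain, uniformly over sieves and over $\mathcal P$,
$$\sum_jT_{1j}\le o(\sqrt N)+\sqrt N\sum_{j<J}\min\{2^{-j/2},d_{K_j,2}(p_0^D)\}.$$
This is always $O(\sqrt N)$. For each fixed $j$, $K_j\to\infty$. By dominated convergence, the bound is $o(\sqrt N)$ uniformly on any set where $d_{K,2}(p_0^D)\to0$ uniformly.

Finally, $|R_J|<4M^4$ and $\mathbb E[\phi^2|X]\le C$. Proposition A.7 therefore gives
$$\mathbb E\Big|\sum_{i=1}^N(\hat\phi_i-\phi_i)\Big|\le C\Big\{\sum_j(T_{1j}+T_{2j})+M^4\Big\}.$$
The $\phi_i$ are independent, with mean $\tau$ and variance $V_{eff}\le C$. Both parts of Theorem 3.3 follow.

Under the conditions of Theorem 4.1, Proposition A.7 also gives
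$$\mathbb E\sum_{i=1}^N(\hat\phi_i-\phi_i)^2\le C\Big(\sum_jT_{1j}^2+M^4\Big)=o(N).$$
Thus $\hat V^{1/2}$ differs from the sample standard deviation of the $\phi_i$ by $o_p(1)$. The law of large numbers proves Theorem 4.1. ∎

### A.5 Proof of Theorem 5.1

**A family of conditional laws.** Take $Y$ binary. Laws of $(Z,D,Y)$ with full support have the smooth coordinates
$$\vartheta=(\pi_1,p_0^D,\delta^D,p_0^Y,p_1^Y,c_0,c_1),\qquad c_z=\operatorname{Cov}(D,Y|Z=z).$$
Write $Q(\vartheta)$ for the law and $\delta(Q)$ for its Wald ratio. We work near
$$\vartheta_0=(1/2,\,1/4,\,1/2,\,3/8,\,5/8,\,3/32,\,3/32),$$
where all eight probabilities are positive and Assumption 3.1 holds.

Every law near $Q(\vartheta_0)$ arises from the causal model of Section 2. Let $U$ be a fair sign independent of $(X,Z)$. Given $(X,Z,U)$, draw the treatment and the potential outcomes independently, with
$$P(D=1|Z=z,U)=p_z^D+8\{c_z-\delta p_z^D(1-p_z^D)\}U,$$
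$$P(Y(d)=1|U)=p_0^Y+\delta(d-p_0^D)+U/8.$$
This model generates $Q(\vartheta)$ and satisfies the second no-interaction condition.

For a small vector $h$, let $\bar Q(\vartheta,h)=\{Q(\vartheta+h)+Q(\vartheta-h)\}/2$ and
$$\Gamma(\vartheta,h)=\tfrac12\{\delta(Q(\vartheta+h))+\delta(Q(\vartheta-h))\}-\delta(\bar Q(\vartheta,h)).$$
For $h=(x,y_0,y_1,0,-y_2,0,0)$ with small $x,y_0,y_1,y_2\ge0$, direct calculation gives
$$\Gamma(\vartheta_0,h)=\frac{1/8+y_1y_2}{1/4-y_1^2}-\frac{1/4-2xy_2}{1/2+4xy_0+2xy_1}.\tag{A.7}$$
This is a function of the five products $xy_0$, $xy_1$, $xy_2$, $y_1^2$ and $y_1y_2$. It vanishes at zero, and its partial derivatives in these products are bounded below by a positive constant.

**A consequence of efficiency.** Consider two sequences of priors on laws whose conditional laws given $X$ are near $Q(\vartheta_0)$. Suppose that $\tau=\tau_k+o_p(N^{-1/2})$ under prior $k\in\{0,1\}$, where the $\tau_k$ are nonrandom and $\sqrt N(\tau_1-\tau_0)\ge\ell>0$. Let $\mathrm{TV}_N$ be the total variation distance between the two mixture laws of the sample.

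On these laws, $\varphi_{eff}$ is bounded and $V_{eff}$ is bounded away from zero. Suppose $\tilde\tau$ is uniformly efficient. By the Berry–Esseen theorem, the event $\tilde\tau\le\tau_0$ has probability $1/2+o(1)$ under the first mixture and at most $\Phi(-c\ell)+o(1)$ under the second. Hence
$$\liminf_N\mathrm{TV}_N\ge c\min\{\ell,1\}.\tag{A.8}$$

**Part 1.** The bound $cN^{-1/2}$ follows from the two-point argument with $X$ degenerate, comparing $\vartheta_0$ with a shift of $p_1^Y$ by $cN^{-1/2}$. It remains to treat $r\le1/2$.

Take a pair of exponents attaining the minimum in $r$, and let $n$ attain (A.6) for that pair. Then $n\ge N^{1-r}\ge\sqrt N$. Put $k=\lceil2n\rceil$ and, for a small constant $c$,
$$(x,y_0,y_1,y_2)=c\,(A_{\alpha_Z}(n),A_{\alpha_0}(n),A_{\alpha_D}(n),A_{\alpha_Y}(n)).$$
Let $g_\theta(t)=\sum_{l=1}^k\theta_lt^l$, and give $\theta$ the uniform prior on $[-1/(2k),1/(2k)]^k$. For $\epsilon\in[0,1/2]$, define $P_{\theta,\epsilon}$ as follows.

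- With probability $1-n/N$, set $X=0$ and $\sigma=0$.
- Otherwise draw $T$ uniformly on $(0,1)$ and an independent fair sign $\sigma$, and set $X=(T,\,g_\theta(T)+\epsilon\sigma,\,1)$.
- In either case, draw $(Z,D,Y)$ from $Q(\vartheta_0+\sigma h)$.

If $\epsilon>0$, then $\sigma=\{X_2-g_\theta(X_1)\}/\epsilon$ belongs to $\mathcal V_{k+3}$, where subscripts on $X$ here denote coordinates. Each function in Assumption 3.2 is then represented exactly for $K\ge k+3$. For $K\le k+2\le5n$, a constant approximates a function with exponent $\alpha$ to within
$$cA_\alpha(n)(n/N)^{1/p}\le cn^{-\alpha}\le LK^{-\alpha}.$$
If $\epsilon=0$, the conditional law given $X$ is $Q(\vartheta_0)$ at the origin and $\bar Q(\vartheta_0,h)$ elsewhere. The functions then lie in $\mathcal V_2$ and are bounded by one. So $P_{\theta,\epsilon}\in\mathcal P$ in both cases.

The value of $\tau$ does not depend on $\theta$. By (A.6) and (A.7), for every $\epsilon>0$,
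$$\tau(P_{\theta,\epsilon})-\tau(P_{\theta,0})=(n/N)\Gamma(\vartheta_0,h)\ge cN^{-r}.$$

To compare the two mixtures, condition on all the $\sigma_i$, $T_i$ and $(Z_i,D_i,Y_i)$. Their joint law depends on neither $\theta$ nor $\epsilon$. By Chebyshev's inequality, with probability at least $1-1/n$ at most $k$ of the $\sigma_i$ are nonzero. The corresponding $T_i$ are almost surely distinct and nonzero. On this event, the vector $(g_\theta(T_i))_i$ is a surjective linear image of $\theta$ and so has a Lebesgue density. Passing from $0$ to $\epsilon$ translates that density by $(\epsilon\sigma_i)_i$.

Translation is continuous in $L^1$. By dominated convergence, we can therefore choose $\epsilon=\epsilon_N>0$ with $\mathrm{TV}_N\le2/n\to0$. Le Cam's inequality gives a maximal risk of at least $cN^{-r}(1-\mathrm{TV}_N)/2$. Since $\sqrt N\,N^{-r}\ge1$, uniform efficiency would contradict (A.8).

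**Part 2.** By (3.5), one of the five products in (A.7) has two factors whose exponents sum to at most $1/2$. Choose $0<a\le b$ with $a+b=1/2$, at least as large as the smaller and the larger of these exponents respectively. Fix $\Lambda\ge1$, and let $K$ be the power of two in $[\Lambda N,2\Lambda N)$.

Let $h$ raise the first factor by $cK^{-a}$, and let $h'$ raise the second by $cK^{-b}$. The two factors may be the same coordinate. Put $s=\|h\|\|h'\|=c^2K^{-1/2}$ and
$$F_m(\vartheta,h)=\tfrac12\{Q(\vartheta+h)^{\otimes m}+Q(\vartheta-h)^{\otimes m}\}.$$
This probability vector is even in $h$. Its entries are at least $C^{-m}$, and its first two derivatives are bounded by $C^m$. Since $\|h'\|\le\|h\|$,
$$\|F_m(\vartheta_0,h+h')-F_m(\vartheta_0,h)\|\le C^ms.$$
The map $\vartheta\mapsto F_1(\vartheta,h)$ is a local diffeomorphism into the simplex, uniformly for small $h$. Hence there is $\vartheta_1=\vartheta_0+O(s)$ with $F_1(\vartheta_1,h)=F_1(\vartheta_0,h+h')$. The chi-squared divergence between $F_m(\vartheta_0,h+h')$ and $F_m(\vartheta_1,h)$ is thus zero for $m\le1$ and at most $C^ms^2$ otherwise.

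Let $X$ be uniform, and attach independent fair signs $\sigma_k$ to the $K$ dyadic cells. On cell $k$, prior $0$ uses $Q(\vartheta_1+\sigma_kh)$ and prior $1$ uses $Q(\vartheta_0+\sigma_k(h+h'))$. A function with exponent $\alpha$ in Assumption 3.2 then lies in $\mathcal V_K$ and is uniformly within $2cK^{-\alpha}$ of a constant. All these laws therefore belong to $\mathcal P$.

Given the covariates, the cells are independent under each mixture. The Kullback–Leibler divergence between the mixtures is consequently at most
$$K\sum_{m\ge2}\frac{(N/K)^m}{m!}C^ms^2\le\frac{CN^2s^2}K\le\frac C{\Lambda^2}.$$
Pinsker's inequality gives $\mathrm{TV}_N\le C/\Lambda$.

Under each prior, $\tau$ has standard deviation $O(\|h\|K^{-1/2})=o(N^{-1/2})$. Because the two mixtures $F_1$ agree, the prior means satisfy
$$\tau_1-\tau_0=\Gamma(\vartheta_0,h+h')-\Gamma(\vartheta_1,h).$$
The function $\Gamma$ is smooth and vanishes when $h=0$, so $\Gamma(\vartheta_1,h)=\Gamma(\vartheta_0,h)+o(s)$. Adding $h'$ raises one of the five products in (A.7) by at least $s$ and lowers none. Hence $\sqrt N(\tau_1-\tau_0)\ge c\Lambda^{-1/2}$ for large $N$.

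By (A.8), uniform efficiency would give $c\Lambda^{-1/2}\le C\Lambda^{-1}$, with constants independent of $\Lambda$. This fails for large $\Lambda$. ∎
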